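\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\Rad}{\hat{\mathcal{R}}_m}
\newcommand{\eps}{\varepsilon}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\x}{\mathbf{x}}

\title{A Short Proof of Depth-Independent Sample Complexity\\ for Polynomial Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Polynomial neural networks (PNNs) use a power $x^k$ as their activation function. Pan and Zhang gave a depth-independent bound on their Rademacher complexity under $(q,p)$-norm constraints, by way of exponential moments, concentration, rank-1 approximation and covering numbers. We prove their theorem in about a page, for every $k\geq 2$ and $1\leq p\leq\infty$, using only H\"older's inequality and the scalar contraction principle. The resulting bound is stronger: it has no logarithmic factors, no approximation term, and no lower bound assumption on the weights. For $2\leq p<\infty$ it improves their depth-independent rate from $m^{-1/4}$ to $m^{-1/2}$. For the other values of $p$, we show that the explicit rate in their corollary needs a correction, and we supply it.
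\end{abstract}

\section{Introduction}
Deep networks often generalize from far fewer samples than they have parameters. One way to account for this is to bound their Rademacher complexity by the norms of the weights, without reference to the size of the network. Depth is the main obstacle. Removing layers one at a time, as in~\cite{neyshabur}, loses a factor $2$ per layer. In~\cite{golowich} the total loss for a network of depth $d$ is reduced to $\sqrt d$, and a second argument removes $d$ at the price of a slower rate in the sample size $m$.

Pan and Zhang~\cite{pan} carry both arguments over to PNNs with activation $\sigma(x)=x^k$. Their main theorem compares a network class of any depth with the class of its first $r$ layers, and its corollary turns this comparison into an explicit rate. The route passes through eight intermediate statements, and its last three steps rely on proofs in~\cite{golowich}.

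In this paper, we replace that route by a single induction. The factor $2$ comes from an absolute value, that is, from the choice of one sign $s\in\{\pm1\}$ per layer. The identity
\[
  sv+b=|v+sb|\qquad(|v|\leq b)
\]
turns this sign into a translation, and the contraction principle then charges only an additive term for it. That term is proportional to the size of the layer's outputs. Under the assumptions of~\cite{pan} each activation at least halves its input, so the terms form a geometric series.

\section{Preliminaries}
We follow the notation of~\cite{pan}. Fix an integer $k\geq2$ and $p,q\in[1,\infty]$ with $\frac1p+\frac1q=1$. For a matrix $W$ with rows $\vect w_a$, let $\|W\|_{q,p}$ be the $L_p$ norm of the vector $(\|\vect w_a\|_q)_a$. With $\sigma(x)=x^k$ acting on each coordinate, a PNN of depth $r$ is a map
\[
  \x\mapsto W_r\,\sigma(W_{r-1}\,\sigma(\cdots\sigma(W_1\x))).
\]
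Fix numbers $M(1),\dots,M(d)>0$ and arbitrary sets of matrices $\mathcal W_1,\dots,\mathcal W_d$. For $r\in[d]$, let $\Hil_r$ be the class of real-valued PNNs of depth $r$ such that
\[
  \|W_j\|_{q,p}\leq M(j)\quad(j\leq r),\qquad W_j\in\mathcal W_j\quad(j<r).
\]
Thus the last layer may be any row vector of $L_q$ norm at most $M(r)$. All classes are assumed nonempty. The data $\x_1,\dots,\x_m\in\R^n$ satisfy $\|\x_i\|_p\leq B$, and we write
\[
  P_r=\prod_{j=1}^rM(j),\qquad S=\Big(\sum_{i=1}^m\|\x_i\|_p^2\Big)^{1/2}\leq B\sqrt m .
\]

The symbol $\E$ denotes expectation over independent uniform signs $\eps_1,\dots,\eps_m$. For a class $\Hil$ and $\frac1\gamma$-Lipschitz losses $\ell_1,\dots,\ell_m:\R\to\R$, the empirical Rademacher complexities are
\[
  \Rad(\Hil)=\frac1m\,\E\sup_{h\in\Hil}\sum_i\eps_ih(\x_i),\qquad
  \Rad(\ell\circ\Hil)=\frac1m\,\E\sup_{h\in\Hil}\sum_i\eps_i\ell_i(h(\x_i)).
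\]
We use the contraction principle~\cite{ledoux} in its textbook form~\cite[Lemma 26.9]{shalev}. Its short proof is recalled in the supplement.

\begin{lemma}[Contraction]\label{lem:contraction}
Let $T\subset\R^m$ be nonempty and bounded, and let $\phi_i$ be $L$-Lipschitz on $\{t_i:\vect t\in T\}$. Then $\E\sup_{\vect t\in T}\sum_i\eps_i\phi_i(t_i)\leq L\,\E\sup_{\vect t\in T}\sum_i\eps_it_i$.
\end{lemma}

\section{Related Works}
For ReLU networks with Frobenius norm constraints,~\cite{neyshabur} obtains the bound $\mathcal O(2^dBP_d/\sqrt m)$. The improvements in~\cite{golowich}, and their adaptation to PNNs in~\cite{pan}, have two stages:
\begin{itemize}
\item Layers are removed inside an exponential moment. A bounded differences inequality then converts $2^d$ into $\sqrt d$.
\item One of the first $r$ weight matrices is shown to be close to rank $1$. The network is then approximated by a univariate Lipschitz function of a shallow network, and such compositions are controlled by covering numbers.
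\end{itemize}
The outcome for PNNs is the following theorem, which is the one we reprove.

\begin{theorem}[{\cite[Theorem 4.9]{pan}}]\label{thm:pz}
Let $\Gamma\geq1$, and let $\Hil$ consist of the networks in $\Hil_d$ that also satisfy
\[
  \|W_1\|_{q,p}\leq\frac1{2B},\qquad \|W_j\|_{q,p}\leq2^{k-1}\ \ (j\geq2),\qquad W_d\in\mathcal W_d,\qquad \prod_{j=1}^d\|W_j\|_{q,\infty}\geq\Gamma .
\]
Suppose that the losses take a common value at $0$, of magnitude at most $BP_d/\gamma$. Then, for a universal constant $c$,
\begin{equation}\label{eq:pz}
  \Rad(\ell\circ\Hil)\leq\frac{cBP_d}{\gamma}\min_{r\in[d]}\left\{\frac{\log^{3/2}(m)\,\Rad(\Hil_r)}{BP_r}+\Big(\frac{\log(P_d/\Gamma)}{r}\Big)^{1/p}+\frac{1+\sqrt{\log r}}{\sqrt m}\right\}.
\end{equation}
\end{theorem}

From it,~\cite[Corollary 4.10]{pan} derives, with $\overline{\log}\,z=\max\{1,\log z\}$,
\begin{equation}\label{eq:pzcor}
  \Rad(\ell\circ\Hil)\leq\mathcal O\left(\frac{BP_d}{\gamma}\min\left\{\frac{\overline{\log}^{\,3/4}(m)\sqrt{\overline{\log}(P_d/\Gamma)}}{m^{1/4}},\ \sqrt{\frac dm}\right\}\right).
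\end{equation}
The printed theorem writes $\|\x\|\leq B$ and does not specify the output dimension. We use $\|\x\|_p\leq B$ and real outputs, as their corollary and its proof do. For $p\geq2$ this includes the Euclidean ball. The supplement shows that~\eqref{eq:pz} would be false for the Euclidean ball with $p<2$, and also for vector outputs.

Several other works are close to ours. For $p=2$, Vardi, Shamir and Srebro~\cite[Theorem 5]{vardi} unroll the network as a polynomial in its input. After rescaling the layers, their result reads
\[
  \Rad(\Hil_d)\leq\frac{1}{\sqrt m}\,B^{k^{d-1}}\prod_{j=1}^dM(j)^{k^{d-j}},
\]
and it needs only spectral norm constraints. This already gives the case $p=2$ of~\eqref{eq:pz} and~\eqref{eq:pzcor} with rate $m^{-1/2}$, and in that case it is sharper than our bound. It does not cover other $p$. Our proof needs no expansion of the network and is the same for all $p$.

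For ReLU networks, Sellke~\cite{sellke} refines the concentration argument of~\cite{golowich} and removes $\sqrt d$ when the outputs of the layers decay fast enough relative to the product of Frobenius norms. Our geometric series is an instance of his idea. The normalization of rows in Lemma~\ref{lem:layer} goes back to~\cite{neyshabur} and is also used in~\cite{golowich,pan}; the resulting description by absolutely convex hulls is developed in~\cite{nakhleh}. Inequalities like Lemma~\ref{lem:sign} are known consequences of concentration bounds for a finite union of classes; see, e.g.,~\cite[Lemma 6.1]{berna}. What we add is the derivation of Lemma~\ref{lem:sign} from contraction alone, which we have not seen elsewhere, and the observation that it replaces both stages above.

\section{Simplified Analysis of Polynomial Neural Networks}
We first prepare the removal of one layer, and then sum over the layers. In Lemma~\ref{lem:layer} and Theorem~\ref{thm:main} we assume the norm constraints of~\cite{pan} in the form
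\begin{equation}\label{eq:caps}
  M(1)\leq\frac1{2B},\qquad M(j)\leq2^{k-1}\quad(2\leq j\leq d).
\end{equation}

\subsection{Single-Layer Estimates for Polynomial Neural Networks}
The first lemma removes an absolute value at an additive cost.

\begin{lemma}\label{lem:sign}
Let $V\subset\R^m$ be nonempty, and suppose that $|v_i|\leq b_i$ for all $\vect v\in V$ and $i\in[m]$. Then
\[
  \E\sup_{\vect v\in V}\Big|\sum_i\eps_iv_i\Big|\leq\E\sup_{\vect v\in V}\sum_i\eps_iv_i+\|\vect b\|_2 .
\]
\end{lemma}
\begin{proof}
For $s\in\{\pm1\}$ the number $sv_i+b_i$ is nonnegative, so it equals $|v_i+sb_i|$. Since $\E\sum_i\eps_ib_i=0$,
\begin{align*}
  \E\sup_{\vect v}\Big|\sum_i\eps_iv_i\Big|
  &=\E\sup_{\vect v,s}\sum_i\eps_i(sv_i+b_i)
   =\E\sup_{\vect v,s}\sum_i\eps_i|v_i+sb_i|\\
  &\stackrel{(a)}{\leq}\E\sup_{\vect v,s}\sum_i\eps_i(v_i+sb_i)
   =\E\sup_{\vect v}\sum_i\eps_iv_i+\E\Big|\sum_i\eps_ib_i\Big| .
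\end{align*}
Step $(a)$ is Lemma~\ref{lem:contraction} with $\phi_i=|\cdot|$. The last term is at most $(\E(\sum_i\eps_ib_i)^2)^{1/2}=\|\vect b\|_2$.
\end{proof}

The second lemma expresses each class through the previous one and provides the bounds $b_i$.

\begin{lemma}\label{lem:layer}
Assume~\eqref{eq:caps}.
\begin{enumerate}
\item[(i)] For $j<d$, each $h\in\Hil_{j+1}$ is a finite sum $\sum_ac_ag_a^k$ with $g_a\in\Hil_j$ and $\sum_a|c_a|\leq M(j+1)$.
\item[(ii)] For $j\leq d$, $g\in\Hil_j$ and $i\in[m]$, we have $|g(\x_i)|\leq\frac12$ and $|g(\x_i)|^k\leq2^{-j}P_j\|\x_i\|_p$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Write $h=\sum_au_a(\vect w_a^\top f)^k$, where $\vect u^\top=W_{j+1}$, the $\vect w_a$ are the nonzero rows of $W_j$, and $f(\x)$ is the input to layer $j$. Put
\[
  \lambda_a=\frac{\|\vect w_a\|_q}{M(j)},\qquad g_a=\frac{\vect w_a^\top f}{\lambda_a}\in\Hil_j,\qquad c_a=u_a\lambda_a^k .
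\]
Since $\|\boldsymbol\lambda\|_p\leq1$, we have $\lambda_a^k\leq\lambda_a$, and H\"older's inequality gives $\sum_a|c_a|\leq\|\vect u\|_q\|\boldsymbol\lambda\|_p\leq M(j+1)$.

(ii) Fix $i$ and let $t_j=\sup_{g\in\Hil_j}|g(\x_i)|$. Then $t_1\leq M(1)\|\x_i\|_p$, and $t_{j+1}\leq M(j+1)\,t_j^k$ by (i). By~\eqref{eq:caps} and induction, $t_j\leq\frac12$ for all $j$, and hence $t_j^k\leq\frac12t_j$. Therefore $t_1^k\leq\frac12M(1)\|\x_i\|_p$ and $t_{j+1}^k\leq\frac12M(j+1)\,t_j^k$, which gives the second bound.
\end{proof}

\subsection{Depth-Independent Sample Complexity for Polynomial Neural Networks}
The two lemmas combine into a recursion for $\Rad(\Hil_j)/P_j$ with summable increments.

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:caps}. For every $\Hil\subset\Hil_d$, all $\frac1\gamma$-Lipschitz losses, and every $r\in[d]$,
\begin{equation}\label{eq:main}
  \Rad(\ell\circ\Hil)\leq\frac{P_d}{\gamma}\left(\frac{\Rad(\Hil_r)}{P_r}+\frac{2^{1-r}S}{m}\right).
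\end{equation}
\end{theorem}
\begin{proof}
For $j<d$,
\begin{align*}
  \frac{m\,\Rad(\Hil_{j+1})}{M(j+1)}
  &\stackrel{(a)}{\leq}\E\sup_{g\in\Hil_j}\Big|\sum_i\eps_ig(\x_i)^k\Big|\\
  &\stackrel{(b)}{\leq}\E\sup_{g\in\Hil_j}\sum_i\eps_ig(\x_i)^k+2^{-j}P_jS
  \ \stackrel{(c)}{\leq}\ m\,\Rad(\Hil_j)+2^{-j}P_jS .
\end{align*}
Step $(a)$ is Lemma~\ref{lem:layer}(i). Step $(b)$ is Lemma~\ref{lem:sign} with $b_i=2^{-j}P_j\|\x_i\|_p$ from Lemma~\ref{lem:layer}(ii). Step $(c)$ is contraction: $|g(\x_i)|\leq\frac12$, and on $[-\frac12,\frac12]$ the map $x\mapsto x^k$ has Lipschitz constant $k2^{1-k}\leq1$. Dividing by $mP_j$ gives
\[
  \frac{\Rad(\Hil_{j+1})}{P_{j+1}}\leq\frac{\Rad(\Hil_j)}{P_j}+\frac{2^{-j}S}{m}.
\]
Sum over $r\leq j<d$, and use $\Rad(\ell\circ\Hil)\leq\Rad(\Hil_d)/\gamma$, which is contraction once more.
\end{proof}

Theorem~\ref{thm:pz} is a weakening of this inequality.

\begin{proof}[Proof of Theorem~\ref{thm:pz}]
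If some $M(j)$ exceeds its limit in~\eqref{eq:caps}, lower it to that limit. This leaves $\Hil$ unchanged and does not increase $P_d$, $P_d/P_r$ or $\Rad(\Hil_r)$. Hence~\eqref{eq:main} holds for $\Hil$ with the original $M(j)$ as well, and
\[
  \Rad(\ell\circ\Hil)\leq\frac{BP_d}{\gamma}\min_{r\in[d]}\left\{\frac{\Rad(\Hil_r)}{BP_r}+\frac1{\sqrt m}\right\}.
\]
The middle term of~\eqref{eq:pz} is nonnegative, because $\Gamma\leq P_d$ when $\Hil$ is nonempty. For $m\geq2$ we have $2\log^{3/2}(m)\geq1$, so~\eqref{eq:pz} holds with $c=2$. For $m=1$ the minimum above is at most $2$ (take $r=1$) and the minimum in~\eqref{eq:pz} is at least $1$, so $c=2$ works again.
\end{proof}

No optimization over $r$ is needed to get explicit rates. The choice $r=1$ leaves only the class of linear predictors.

\begin{corollary}\label{cor:rates}
In the setting of Theorem~\ref{thm:pz} or of Theorem~\ref{thm:main},
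\[
  \Rad(\ell\circ\Hil)\leq\frac{P_d}{\gamma m}\Big(\E\Big\|\sum_i\eps_i\x_i\Big\|_p+S\Big)
  \leq\frac{BP_d}{\gamma}\cdot
  \begin{cases}
    2\,m^{1/p-1}, & 1\leq p\leq2,\\[2pt]
    (1+\sqrt{p-1})\,m^{-1/2}, & 2\leq p<\infty,\\[2pt]
    (1+e\sqrt{1+\log n})\,m^{-1/2}, & p=\infty.
  \end{cases}
\]
In particular,~\eqref{eq:pzcor} holds for each $p\in[2,\infty)$, since both entries of its minimum are at least $m^{-1/2}$.
\end{corollary}
\begin{proof}
Let $Z=\E\|\sum_i\eps_i\x_i\|_p$. By duality $m\,\Rad(\Hil_1)=P_1Z$, so the first inequality is~\eqref{eq:main} with $r=1$.

The estimate of $Z$ is classical. For $p<\infty$, Khintchine's inequality states that $(\E|\sum_i\eps_i\alpha_i|^p)^{1/p}\leq K_p\|\boldsymbol\alpha\|_2$ for all $\boldsymbol\alpha\in\R^m$. Here $K_p=1$ for $p\leq2$ by Jensen's inequality, and $K_p=\sqrt{p-1}$ for $p\geq2$ by~\cite[Theorem 9.21]{odonnell}. Applying it in each coordinate,
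\[
  Z\leq\Big(\sum_{a=1}^n\E\Big|\sum_i\eps_ix_{ia}\Big|^p\Big)^{1/p}\leq K_p\Big(\sum_{a=1}^n\Big(\sum_ix_{ia}^2\Big)^{p/2}\Big)^{1/p}.
\]
For $p\leq2$ the right side is at most $(\sum_i\|\x_i\|_p^p)^{1/p}\leq Bm^{1/p}$, by subadditivity of $t\mapsto t^{p/2}$. For $p\geq2$ it is at most $\sqrt{p-1}\,S$, by the triangle inequality in $L_{p/2}$. For $p=\infty$, use the latter bound with exponent $p'=2+\log n$, together with $\|\cdot\|_\infty\leq\|\cdot\|_{p'}\leq e\|\cdot\|_\infty$ on $\R^n$.
\end{proof}

\begin{remark}
The bound~\eqref{eq:pzcor} is stated in~\cite{pan} without a restriction on $p$. With a constant independent of the input dimension $n$, it is false for $p<2$ and for $p=\infty$, already at depth $1$. For $2\leq p<\infty$ its constant must grow like $\sqrt p$. The supplement gives the examples, so Corollary~\ref{cor:rates} covers every $p$ for which the claim is true. If the constant may depend on $n$, the corollary gives~\eqref{eq:pzcor} for all $p$, because comparison with the Euclidean norm yields $Z\leq B\sqrt{nm}$.
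\end{remark}

\begin{remark}
For $p\leq2$ the same proof gives, under~\eqref{eq:caps},
\[
  \Rad(\Hil_d)\leq\frac{P_d}{m}\Big(S+\Big(\sum_i\|\x_i\|_p^p\Big)^{1/p}\Big).
\]
This is the depth-dependent bound of~\cite[Theorem 4.3]{pan} with its factor $\sqrt{2d\log2}$ replaced by $1$. For $p>2$ the second summand should be left as $Z$. The estimate $Z\leq(\sum_i\|\x_i\|_p^p)^{1/p}$ used there fails in that range, for instance when $m$ is large and all $\x_i$ equal the same nonzero vector.
\end{remark}

\section{Conclusion and Future Work}
Under the constraints of~\cite{pan}, all the nonlinear layers of a PNN together add at most $B/\sqrt m$ to the normalized complexity $\Rad(\Hil_1)/P_1$ of linear predictors. Proving this takes two applications of the contraction principle per layer. The reduction to a single neuron in Lemma~\ref{lem:layer} uses the homogeneity of $x^k$. For general Lipschitz activations, a recent size-independent bound goes through network compression and covering numbers~\cite{shamir}, and it would be interesting to find an equally direct argument there.

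\section{Supplement}

\paragraph{The standard proof of Lemma~\ref{lem:contraction}.}
By scaling, take $L=1$. For any bounded $A:T\to\R$,
\begin{align*}
  \E_{\eps_i}\sup_{\vect t}\,[A(\vect t)+\eps_i\phi_i(t_i)]
  &=\tfrac12\sup_{\vect t,\vect t'}\,[A(\vect t)+A(\vect t')+\phi_i(t_i)-\phi_i(t_i')]\\
  &\leq\tfrac12\sup_{\vect t,\vect t'}\,[A(\vect t)+A(\vect t')+|t_i-t_i'|]
   =\E_{\eps_i}\sup_{\vect t}\,[A(\vect t)+\eps_it_i].
\end{align*}
The last equality holds because exchanging $\vect t$ and $\vect t'$ lets us drop the absolute value. Apply this for $i=1,\dots,m$ in turn, conditioning on the other signs and taking $A$ to be the sum of the other terms. \qed

\paragraph{Limits of the original statements.}
The following examples are not used in the proofs above. In all of them $B=\frac12$, $M(j)=\Gamma=\gamma=1$, and the sets $\mathcal W_j$ impose no restriction. Except in the last one, $\ell_i(t)=t$. For real-valued networks of depth $1$ we then have $\Rad(\ell\circ\Hil)=\frac1m\E\|\sum_i\eps_i\x_i\|_p$, and~\eqref{eq:pzcor} asserts that this is $\mathcal O(m^{-1/2})$.

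\begin{enumerate}
\item \emph{The rate for $p<2$.} Take $d=1$, $n=m$ and $\x_i=\frac12\vect e_i$. The complexity equals $\frac12m^{1/p-1}$. This contradicts a dimension-free~\eqref{eq:pzcor} and matches Corollary~\ref{cor:rates} up to a factor $2$.

\item \emph{The constant for large $p$.} Take $d=1$, index the input coordinates by $\vect y\in\{\pm1\}^m$, and set $x_{i\vect y}=2^{-1-m/p}y_i$, so that $\|\x_i\|_p=\frac12$. The coordinate $\vect y=(\eps_1,\dots,\eps_m)$ shows that the complexity is at least $2^{-1-m/p}$. For $p=\infty$ this is $\frac12$ for every $m$. For finite $p$ and $m=\lfloor p\rfloor$ it is at least $\frac14$, so the constant in~\eqref{eq:pzcor} is $\Omega(\sqrt p)$.

\item \emph{Euclidean inputs with $p<2$.} Take $d=2$, fix $m$, and let every entry of every $\x_i$ be $1/(2\sqrt n)$. Then $\|\x_i\|_2=\frac12$, while $\rho=\|\x_i\|_p\to\infty$ as $n\to\infty$. With $\kappa=\frac1m\E|\sum_i\eps_i|>0$, networks with one hidden neuron give $\Rad(\ell\circ\Hil)\geq\kappa\rho^k$. Since $\Rad(\Hil_1)=\kappa\rho$, the right side of~\eqref{eq:pz} is only $\mathcal O(\rho)$.

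\item \emph{Vector outputs.} Take $p<\infty$, $d=n=1$ and $x_i=\frac12$, and index the output coordinates by $\vect y\in\{\pm1\}^m$. The loss $\ell_i(\vect z)=\max\{z_{\vect y}:y_i=1\}$ vanishes at $\vect 0$ and is $1$-Lipschitz in every $L_p$ norm. The column $W_1=\vect e_{\vect y}$ is admissible, and its $i$-th loss is $\frac12$ if $y_i=1$ and $0$ otherwise. Choosing $\vect y=(\eps_1,\dots,\eps_m)$ gives $\Rad(\ell\circ\Hil)\geq\frac14$, whereas the right side of~\eqref{eq:pz} tends to $0$ as $m\to\infty$.
\end{enumerate}

\end{document}
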